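# Half a Nat per Query: Sharp Asymptotic Limits of Black-Box Prompt Tuning from Noisy Loss Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box prompt tuning fits $N$ examples by repeatedly querying their average loss. We ask what the best method can achieve with $Q=cN$ such queries as $N\to\infty$. We assume that the examples are independent draws from a law satisfying a log-Sobolev inequality, and that the queried losses are bounded and smooth in the example. Each answer carries Gaussian noise of size $\sigma/\sqrt N$, where $\sigma>0$ is fixed but arbitrarily small. We prove that every adaptive method then learns at most $Q/(2N)+o(1)$ nats about any one example. This limit is independent of the model, the prompt space and the precision $\sigma$, whereas the standard information bounds diverge as $\sigma\to0$. The constant is optimal. In a Gaussian model of the logits with prompt dimension above $Q$, zeroth-order gradient descent on an annealed surrogate loss attains it as $\sigma\to0$. In that model and limit, we obtain the optimal training loss for every loss function of at most linear growth. For instance, fitting almost all of $N$ random labels takes $(2\ln2+o(1))N$ queries.

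## 1 Introduction

When a language model is available only through an inference API, a prompt has to be tuned from loss values. Black-Box Tuning (BBT; Sun et al., 2022) runs an evolution strategy in a random subspace. Zeroth-Order Tuning (ZOT; Zhan et al., 2024) runs finite-difference gradient descent in the full prompt space, and succeeds with far fewer steps than the dimension suggests. Zhan et al. attribute this to a small effective dimension, defined through the trace of the Hessian.

Their analysis concerns one algorithm and assumes a Polyak–Łojasiewicz inequality. It leaves open a basic question: **how many queries does it take to fit $N$ examples, and could a better method use fewer?**

A natural approach is to count information. Suppose each answer has noise $\sigma/\sqrt N$, so that $\sigma$ compares the noise with the sampling error. For losses bounded by one, privacy and channel-capacity arguments bound the information about one example by

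$$\frac{Q}{2N\sigma^2}\qquad\text{and}\qquad\frac{Q}{2N}\log\Big(1+\frac N{\sigma^2}\Big),$$

respectively (cf. Feldman and Steinke, 2018; Russo and Zou, 2016). Both bounds diverge as the answers become more precise. They leave room for a method that turns the low-order digits of each loss value into a large saving.

We show that, for smooth losses on isoperimetric data, no fixed amount of precision takes a method past $Q/(2N)$ nats per example. Our contributions, all for $N\to\infty$ with $Q/N\to c$, are as follows.

- **An information law.** Assume a log-Sobolev inequality, bounded smooth losses and any fixed $\sigma>0$. Then $Q$ adaptive full-batch queries reveal at most $c/2+o(1)$ nats about each example (Theorem 3.1). The result covers soft and hard prompts and assumes nothing about how the loss depends on the prompt.
- **A sharp generalization bound.** Under the same assumptions, the binary relative entropy between the expected training and test errors is at most $c/2+o(1)$ (Corollary 3.2).
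- **The exact cost of fitting.** For Gaussian logits, prompt dimension above $Q$, freely chosen surrogate losses and $\sigma\to0$, we determine the optimal training loss. A finite-difference method attains it (Theorem 3.3).

## 2 Problem Formulation

Logarithms are natural. We write $P(f)=\int f\,dP$, and $\eta$ denotes a standard normal variable.

### 2.1 Prompt Tuning

An example is a point of a Euclidean space $\Omega$ that encodes an input and its label. The training examples $G_1,\dots,G_N$ are independent with law $P$. A prompt determines a per-example loss $\varphi:\Omega\to\mathbb R$. Define

$$\|f\|_S^2=P(f^2)+P(|\nabla f|^2),$$

where the gradient is taken with respect to the example.

**Assumption 2.1 (Isoperimetry).** For every bounded $C^1$ function $f$,

$$P\Big(f^2\log\frac{f^2}{P(f^2)}\Big)\le\kappa\|f\|_S^2 .$$

The standard Gaussian law satisfies this with $\kappa=2$, in any finite or countable dimension (Gross, 1975). A mixture of such laws with weights at least $p$, such as one law per class, satisfies it with $\kappa+\log(1/p)$. Isoperimetry is used as a data model by Bubeck and Sellke (2021).

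### 2.2 Zeroth-Order Methods

**Definition 2.2 (Scalar-Feedback Tuner).** Fix $B,\sigma>0$. At step $t=1,\dots,Q$, the tuner uses its random seed and the earlier answers to choose a $C^1$ function $\varphi_t$ with $|\varphi_t|\le B$ and $\|\varphi_t\|_S\le B$. It receives

$$\frac1N\sum_{i=1}^N\varphi_t(G_i)+\frac{\sigma}{\sqrt N}Z_t ,$$

where the $Z_t$ are independent standard normals. The *transcript* $\mathcal T$ consists of the seed and all the answers. The output prompt $\hat x$ is a function of $\mathcal T$.

The tuner may change both the prompt and the loss at every step. It may know $P$ and the model weights, and its computation is unlimited. Full-batch ZOT, BBT and Bayesian optimization are of this form when their losses and answers meet the definition.

### 2.3 Annealed Zeroth-Order Tuning

Our matching algorithm is analyzed in the following model.

**Definition 2.3 (Gaussian Logits).** Prompts lie in the unit ball of $\mathbb R^d$. The margin of example $i$ is

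$$h_i(x)=m_i+H_i(x).$$

The zero-shot margin $m_i$ has a fixed Gaussian law $\mu_0$, possibly a point mass. The field $H_i$ is centered Gaussian with covariance $\xi(\langle x,x'\rangle)$. Here $\xi$ is a fixed power series with nonnegative coefficients, radius of convergence above one, $\xi(0)=0$ and $\xi(1)=1$. All the $m_i$ and $H_i$ are independent.

A query averages $\psi(h_i(x))$ over $i$. The tuner chooses $x$ and a $C^1$ surrogate $\psi$ with $|\psi|,|\psi'|\le1$. The output must satisfy $|\hat x|=1$.

This is an instance of Definition 2.2, because $h_i(x)$ is an affine function, with bounded gradient, of a standard Gaussian sequence $G_i$. As motivation, consider an attention head whose query is the prompt and whose keys and values are independent Gaussians. After rescaling, its long-context limit has a covariance of the form $e^{a\langle x,x'\rangle}$.

Let $\tilde\ell$ be a smooth, compactly supported approximation of the target loss, and let $\beta>0$. Define

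$$U(\tau,z)=\log\mathbb E\exp\big(-\beta\tilde\ell(z+\sqrt{1-\tau}\,\eta)\big),\qquad 0\le\tau\le1 .$$

> **Algorithm 1** Annealed Zeroth-Order Tuning
>
> **Input:** $U$, start time $\delta\in(0,1)$, small perturbation scale $\rho>0$, query counts $n_1,\dots,n_K$
>
> **Initialization:** $\tau_k=\delta+(1-\delta)k/K$, $\;q_k=\xi^{-1}(\tau_k)$, $\;x_0=\sqrt{q_0}\,e_1$
>
> **for** $k=1$ **to** $K$ **do**
> 1. Let $\psi_k$ be a positive multiple of $-U(\tau_{k-1},\cdot)$ with $|\psi_k|,|\psi_k'|\le1$.
> 2. For $n_k$ unused coordinate vectors $e_j$, query $\psi_k$ at $x_{k-1}+\rho e_j$. Call the answers $y_j$ and their mean $\bar y$.
> 3. Set $g_k=\sum_j(y_j-\bar y)e_j$ and $x_k=x_{k-1}-\sqrt{q_k-q_{k-1}}\;g_k/|g_k|$.
>
> **return** $x_K$

Normalizing the step has the effect of gradient clipping that is always active.

## 3 Results

### 3.1 Information per Query

**Theorem 3.1 (Half a Nat per Query).** *Fix $\kappa,B,\sigma,c>0$. There is a sequence $\varepsilon_N\to0$, depending only on these four numbers, with the following property. Under Assumption 2.1, every scalar-feedback tuner with $Q\le cN$ queries satisfies*

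$$I(G_1;\mathcal T)\le\frac c2+\varepsilon_N .$$

The proof is in Appendix A.1. Write $\mathrm{kl}(p\|p')$ for the relative entropy between Bernoulli laws.

**Corollary 3.2 (Generalization).** *In the setting of Theorem 3.1, let $\mathrm{err}(x,g)\in[0,1]$ be any measurable error, and let $G$ be a fresh example. Then*

$$\mathrm{kl}\Big(\mathbb E\,\frac1N\sum_i\mathrm{err}(\hat x,G_i)\;\Big\|\;\mathbb E\,\mathrm{err}(\hat x,G)\Big)\le\frac c2+\varepsilon_N .$$

*Proof.* By symmetry, the first argument equals $\mathbb E\,\mathrm{err}(\hat x,G_1)$. The relative entropy between the laws of $(\mathcal T,G_1)$ and $(\mathcal T,G)$ is $I(G_1;\mathcal T)$. Apply the data-processing inequality to a coin whose bias is the error. ∎

### 3.2 Optimal Training Loss

For a loss $\ell:\mathbb R\to\mathbb R$, define

$$\mathcal L(c)=\inf\Big\{\int\ell(m+z)\,\nu(dm,dz):\ \nu\text{ has first marginal }\mu_0,\ \ \mathrm{KL}\big(\nu\,\|\,\mu_0\otimes\mathcal N(0,1)\big)\le\frac c2\Big\}.$$

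**Theorem 3.3 (Exact Cost of Fitting).** *Consider the model of Definition 2.3. Let $\ell$ be measurable with at most linear growth, and let $c>0$. Let $\mathrm{OPT}_{N,\sigma}$ be the infimum of $\mathbb E\frac1N\sum_i\ell(h_i(\hat x))$ over tuners with at most $cN$ queries.*

1. *For every $\sigma>0$ and any dimensions $d=d_N$, we have $\liminf_N\mathrm{OPT}_{N,\sigma}\ge\mathcal L(c)$.*
2. *If $d\ge cN+1$, then $\lim_{\sigma\to0}\limsup_N\mathrm{OPT}_{N,\sigma}=\mathcal L(c)$, and Algorithm 1 approaches this value.*

The proof is in Appendix A.2. The answer does not depend on $\xi$, so a highly nonlinear landscape costs as many queries as a linear one.

Take $m_i=0$ and $\ell(z)=1\{z\le0\}$, so that the labels are random. The constraint in $\mathcal L$ then reduces to $\mathrm{kl}(p\|\frac12)\le c/2$, where $p$ is the training error. In the limit of Theorem 3.3, reaching error $p<\frac12$ therefore takes

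$$Q=\big(2\,\mathrm{kl}(p\,\|\,\tfrac12)+o(1)\big)N$$

queries. The coefficient tends to $2\ln2\approx1.386$ as $p\to0$. Since the test error is $\frac12$, the constant in Theorem 3.1 and Corollary 3.2 cannot be lowered uniformly in $\sigma$.

## 4 Discussion

### 4.1 Queries as Effective Dimension

The sample mean of $N$ standard Gaussian vectors in $\mathbb R^k$ carries $\frac k2\log\frac N{N-1}\approx\frac k{2N}$ nats about each of them. Theorem 3.1 therefore says that, under its assumptions, $Q$ adaptive queries fit individual examples no more than $Q$ ordinary parameters do. The query count is a statistical effective dimension for the tuner, however long the prompt is.

### 4.2 Why Extra Digits Do Not Help

Gaussian extremality does not explain the theorem. Among sums of i.i.d. variables, Gaussian sums reveal the *least* about one summand (Artstein et al., 2004). The following outline describes the mechanism informally.

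The information about the whole sample is $N\,I(G_1;\mathcal T)$ plus the dependence among the examples given the transcript. Let $v_t$ be the variance, in units of the noise, that answer $t$ would have after linear regression on earlier answers if the examples were independent draws from the current posterior. The dependence term is at least about $\frac12\sum_t\log v_t-\frac Q2$ (Lemmas A.4 and A.5). It absorbs everything that grows with the precision.

An adaptive tuner might exploit this dependence to make its answers fluctuate $a$ times more than $\sqrt{v_t}$. That would permit $\frac12+\log a$ nats per query about the individual examples in total. But such answers also reveal at least $a^2/2$ nats (Lemma A.3). The inequality $a^2/2\le\frac12+\log a$ forces $a=1$.

## 5 Related Work

Curvature-based analyses of zeroth-order methods include those of Malladi et al. (2023), Yue et al. (2023), Zhan et al. (2024) and Peng et al. (2026). They measure cost through the Hessian. Yu et al. (2026) study the computational hardness of finding hard prompts. Benning and Döring (2026) and Huang and Sellke (2021) study the optimization of a single Gaussian field. Our objective is an average of $N$ nonlinear losses, and it is not Gaussian at the scale reached by $cN$ queries.

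In adaptive data analysis, overfitting is controlled through description length or privacy (Dwork et al., 2015; Feldman and Steinke, 2018), or through mutual information (Russo and Zou, 2016). The use of information about a single example is due to Bu et al. (2020). Blum and Hardt (2015) show that $Q$ queries can overfit by order $\sqrt{Q/N}$. To our knowledge, Theorem 3.1 is the first bound for general smooth adaptive queries whose limit is free of the precision and has the optimal constant.

Our proof borrows several ideas:

- Comparing total and individual information follows the dependence-balance method for channels with feedback (Hekstra and Willems, 1989; Kramer and Gastpar, 2006). That method uses the nonnegativity of the dependence term, where we prove a sharp lower bound on it.
- Revealing a few variables to decorrelate the others follows Montanari (2008).
- The Gaussian transport in Lemma A.3 follows Talagrand (1996).
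- The variance recursion in Lemma A.5 is related to the trickling-down argument of Oppenheim (2018).

Algorithm 1 combines the orthogonal increments of Subag (2021) with the drift of Föllmer (1985). Steering the empirical law of margins by stochastic control, with full access to the data, appears in El Alaoui and Sellke (2022) and Montanari and Zhou (2024).

## 6 Conclusion

For bounded smooth losses on isoperimetric data, at any fixed precision and a budget proportional to $N$, each query yields asymptotically at most half a nat, summed over the individual examples. In the Gaussian model with a large prompt space and vanishing noise, finite-difference descent on an annealed loss collects all of it. No scalar-feedback method is more efficient there to leading order.

## Limitations

The results are asymptotic, and the proof gives only a very slow rate for $\varepsilon_N$. We ran no experiments and do not claim that text embeddings satisfy Assumption 2.1.

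The theorems do not cover exact answers, minibatch queries, or methods that use per-example logits. The last restriction matters. With $\xi(t)=t$ and all logits visible, $(\frac12+o(1))N$ prompts suffice to fit random labels (Cover, 1965).

Algorithm 1 needs soft prompts and a changing surrogate loss. For hard prompts or one fixed loss, Theorem 3.1 still applies but may not be attained.

## Ethics Statement

This work is theoretical and uses no data.

## References

S. Artstein, K. Ball, F. Barthe, and A. Naor. 2004. Solution of Shannon's problem on the monotonicity of entropy. *J. Amer. Math. Soc.*

F. Benning and L. Döring. 2026. Gradient span algorithms make predictable progress in high dimension. *JMLR*.

A. Blum and M. Hardt. 2015. The Ladder: A reliable leaderboard for machine learning competitions. *ICML*.

Y. Bu, S. Zou, and V. Veeravalli. 2020. Tightening mutual information-based bounds on generalization error. *IEEE JSAIT*.

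S. Bubeck and M. Sellke. 2021. A universal law of robustness via isoperimetry. *NeurIPS*.

T. Cover. 1965. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.*

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. 2015. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*.

A. El Alaoui and M. Sellke. 2022. Algorithmic pure states for the negative spherical perceptron. *J. Stat. Phys.*

V. Feldman and T. Steinke. 2018. Calibrating noise to variance in adaptive data analysis. *COLT*.

H. Föllmer. 1985. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*.

A. Frieze and R. Kannan. 1999. Quick approximation to matrices and applications. *Combinatorica*.

L. Gross. 1975. Logarithmic Sobolev inequalities. *Amer. J. Math.*

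A. Hekstra and F. Willems. 1989. Dependence balance bounds for single-output two-way channels. *IEEE Trans. Inf. Theory*.

B. Huang and M. Sellke. 2021. Tight Lipschitz hardness for optimizing mean field spin glasses. arXiv:2110.07847.

G. Kramer and M. Gastpar. 2006. Dependence balance and the Gaussian multiaccess channel with feedback. *IEEE ITW*.

S. Malladi et al. 2023. Fine-tuning language models with just forward passes. *NeurIPS*.

A. Montanari. 2008. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*

A. Montanari and K. Zhou. 2024. Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? Preprint.

I. Oppenheim. 2018. Local spectral expansion approach to high dimensional expanders, Part I. *Discrete Comput. Geom.*

Y. Peng, Z. Tang, and W. Jia. 2026. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550.

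D. Russo and J. Zou. 2016. Controlling bias in adaptive data analysis using information theory. *AISTATS*.

E. Subag. 2021. Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.*

T. Sun, Y. Shao, H. Qian, X. Huang, and X. Qiu. 2022. Black-box tuning for language-model-as-a-service. *ICML*.

M. Talagrand. 1996. Transportation cost for Gaussian and other product measures. *GAFA*.

L. Yu, S. Liu, G. Jin, X. Li, and X.-S. Gao. 2026. On the capability and limitation of hard prompt. arXiv:2609.32302.

P. Yue, L. Yang, C. Fang, and Z. Lin. 2023. Zeroth-order optimization with weak dimension dependency. arXiv:2307.05753.

H. Zhan, C. Chen, T. Ding, Z. Li, and R. Sun. 2024. Unlocking black-box prompt tuning efficiency via zeroth-order optimization. *Findings of the ACL*, 14825–14838.

## A Appendix

### A.1 Proof of Theorem 3.1

**Notation.** It suffices to show $\limsup I(G_1;\mathcal T)\le c/2$ along an arbitrary sequence of instances with $N\to\infty$. By adding zero queries, we may assume $Q/N\to c$. Put $X_t=\varphi_t/\sigma$ and rename $B/\sigma$ as $B$. The rescaled answers are

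$$y_t=N^{-1/2}\sum_iX_t(G_i)+Z_t .$$

Write $X=(X_1,\dots,X_Q)$, and define $y$ and $Z$ likewise.

Let $\mathcal F_t$ be generated by the seed and $y_{\le t}$, and let $\mathcal G_n=\mathcal F_Q\vee\sigma(G_{>n})$. Given $\mathcal G_n$, the examples $G_1,\dots,G_n$ are exchangeable. Let $L_t$ and $L^{(n)}$ be the conditional densities of $G_1$ with respect to $P$, given $\mathcal F_t$ and $\mathcal G_n$ respectively.

Fix $\epsilon\in(0,1)$. Constants $C$ depend only on $\kappa,B,c$. Constants $C_\epsilon$ and terms $o(\cdot)$ may also depend on $\epsilon$. The norms $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the $L^2(P)$, Frobenius and nuclear norms.

If $\|f\|_S\le1$, Assumption 2.1 gives $P(f^2\log_+f^2)\le\kappa+1$. Hence

$$P\big(f^2\,1\{f^2>u\}\big)\le\frac{\kappa+1}{\log u}\qquad(\|f\|_S\le1,\ u>1).\tag{1}$$

We also use the Donsker–Varadhan inequality in the form

$$I(V;V')\ge\mathbb E\,W(V,V')-\mathbb E_{\otimes}\big(e^{W}-1\big),\tag{2}$$

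where $\mathbb E_\otimes$ is expectation under the product of the marginals.

**Lemma A.1.** *For every $t$ and every $n\ge1$, the density $L$ of $G_1$ given $\mathcal F_t$ and $G_{>n}$ satisfies $\mathbb EP(L^2)\le C$. Moreover, $L_t^*=\max_{s\le t}L_s$ satisfies $\mathbb EP((L_Q^*)^2)\le C$.*

*Proof.* Fix the seed. Let $p$ and $p'$ be the densities of $y_{\le t}$ for two samples that differ only in $G_1$. The conditional means of each answer differ by at most $2B/\sqrt N$. Integrating one answer at a time gives $\int p^2/p'\le e^{4B^2Q/N}$.

The map $(p,p')\mapsto p^2/p'$ is jointly convex. We may therefore average over $G_2,\dots,G_n$ and over the first example in $p'$. This proves the first claim.

For each $g$, the likelihood ratio $L_t(g)$ is a martingale in $t$. The second claim follows from Doob's inequality. ∎

**Checkpoints.** Choose $u_0>1$ with $(\kappa+1)/\log u_0\le\epsilon^4$, and an integer $k_0\ge u_0^2/\epsilon^4$. Put $t_k=\min(k\lceil Q/k_0\rceil,Q)$ for $0\le k\le k_0$. By the chain rule and Lemma A.1,

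$$\sum_{n=2}^NI(G_1;G_n\mid\mathcal F_{t_k},G_{>n})\le I(G_1;\mathcal F_{t_k},G_{>1})\le C .$$

So there is $N'\in[N-\sqrt N,N]$ for which the terms with $n=N'$ are $o(1)$, simultaneously for all $k$.

Move $G_{>N'}$ into the seed and subtract their contribution from the answers. This gives an instance with $N'$ examples and queries $\sqrt{N'/N}X_t$. It can only increase $I(G_1;\mathcal T)$, and $Q/N'\to c$. Renaming $N'$ as $N$, we may assume

$$I(G_1;G_2\mid\mathcal F_{t_k})=o(1)\qquad(k\le k_0).\tag{3}$$

**Whitening.** Let $\Gamma$ be the Gram matrix of $X_1,\dots,X_Q$ for the norm $\|\cdot\|_S$, so that $\operatorname{tr}\Gamma\le B^2Q$. Let $I+\epsilon\Gamma=DD^\top$ be the Cholesky factorization, and set $\phi=D^{-1}X$. Then $\phi_{\le t}$ is $\mathcal F_{t-1}$-measurable, $\|D^{-1}\|\le1$, and

$$|\phi|^2\le B^2Q,\qquad\|b\cdot\phi\|_S^2\le|b|^2/\epsilon\quad\text{for all }b.\tag{4}$$

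Define $M=P(L_Q\,\phi\phi^\top)$. The next lemma says that later information barely changes the second moments of earlier queries.

**Lemma A.2 (Stability).** *Uniformly over $k\le k_0$, over $\sqrt N\le n\le N$, and over $\mathcal F_{t_k}$-measurable sets $\Omega_0\subset\Omega$,*

$$\mathbb E\big\|P\big((L^{(n)}-L_{t_k})1_{\Omega_0}\,\phi_{\le t_k}\phi_{\le t_k}^\top\big)\big\|_*=o(N).$$

*Proof.* Condition on $\mathcal F_{t_k}$, and write $\phi$ for $\phi_{\le t_k}$. Fix $a>1$. Consider the kernel $J(g,g')=\langle\phi(g),\phi(g')\rangle^2/Q$. By (4), each $J(\cdot,g')$ is the square of a function of $S$-norm at most $B/\sqrt\epsilon$. By (1), there is $u=u(a,\epsilon)$ with $\iint(J-u)_+\,dP\,dP\le a^{-4}$.

We use the weak regularity lemma (Frieze and Kannan, 1999). It states that a $[0,u]$-valued kernel is within any prescribed cut distance of a kernel that is constant on products of cells of a finite partition. The number of cells depends only on $u$ and that distance.

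Apply it to $\min(J,u)$ with distance $a^{-4}/4$. We obtain a partition $\mathcal P$ with at most $p(a,\epsilon)$ cells such that

$$\|P(\chi\phi\phi^\top)\|_F^2=Q\iint J(g,g')\chi(g)\chi(g')\,dP\,dP\le2Qa^{-4}\|\chi\|_\infty^2\tag{5}$$

whenever $\chi$ has mean zero on every cell.

Now take any $\chi\in L^2(P)$. Put $\chi_1=\chi1\{|\chi|\le a\}$ and $\chi_2=\chi-\chi_1$, and let a bar denote averaging over cells. Then

$$\chi=(\chi_1-\bar\chi_1)+(\chi_2-\bar\chi_2)+\bar\chi .$$

For the first term use (5) and $\|\cdot\|_*\le\sqrt Q\|\cdot\|_F$. For the other two use $|\phi|^2\le B^2Q$. This gives

$$\frac1Q\|P(\chi\phi\phi^\top)\|_*\le\frac{3+2B^2P(\chi^2)}a+B^2\sum_{R\in\mathcal P}|P(\chi1_R)| .\tag{6}$$

Take $\chi=(L^{(n)}-L_{t_k})1_{\Omega_0}$. For a cell $R$, put $V_i=1\{G_i\in R\cap\Omega_0\}$. The law of total covariance gives

$$\mathbb E\,P(\chi1_R)^2=\operatorname{Cov}(V_1,V_2)-\mathbb E\operatorname{Cov}(V_1,V_2\mid\mathcal G_n)\le\sqrt\iota+\frac1{n-1}.$$

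Here $\iota$ is the mutual information of $G_1$ and $G_2$ under the present conditioning. The first covariance is bounded by Pinsker's inequality, and the second by the exchangeability of $V_1,\dots,V_n$.

Take expectations in (6), and use (3) and Lemma A.1. The result is at most $C/a+o(1)$, and $a$ was arbitrary. ∎

**Reference variances.** Define

$$\omega_t=\begin{cases}L_t&\text{where }L_t^*\le\epsilon^{-2},\\ (L_t^*)^{3/2}&\text{elsewhere,}\end{cases}\qquad A_t=I+\epsilon\Gamma+P(\omega_tXX^\top).$$

Then $\omega_t\ge L_t$ everywhere, and $L_t\le\epsilon\omega_t$ where $L_t^*>\epsilon^{-2}$. Lemma A.1 gives $\mathbb EP(\omega_Q-L_Q)\le C\epsilon$. Let

$$v_t=\min\{b^\top A_{t-1}b:\ b_t=1,\ b_s=0\text{ for }s>t\}.$$

This number is $\mathcal F_{t-1}$-measurable. Finally, set

$$\bar Z^{t}=\mathbb E[Z\mid\mathcal F_t],\qquad I_{\rm tot}=I(G_1,\dots,G_N;\mathcal F_Q),\qquad\mathcal J=N\,I(G_1;\mathcal F_Q)+\tfrac12\mathbb E|\bar Z^{Q}|^2 .$$

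**Lemma A.3 (One Answer).** *There are positive random variables $a_t$ such that, for every $\theta\in[1,2]$,*

$$I_{\rm tot}\le\sum_t\mathbb E\big[\log a_t+\tfrac12\log v_t\big],\tag{7}$$

$$\theta\sum_t\mathbb Ea_t\le\mathcal J+\tfrac12\theta^2Q+C\epsilon N+o(N).\tag{8}$$

*Proof.* Condition on $\mathcal F_{t-1}$. The answer $y_t$ has a smooth positive density. Hence $y_t=\Psi(\zeta)$ with $\Psi$ smooth and increasing and $\zeta$ standard normal. Put $a_t=\mathbb E[\zeta y_t]/\sqrt{v_t}$.

The information that $y_t$ carries about the sample is the differential entropy of $y_t$ minus that of $Z_t$. By a change of variables, Jensen's inequality and Gaussian integration by parts, it equals

$$\mathbb E\log\Psi'(\zeta)\le\log\mathbb E\Psi'(\zeta)=\log\mathbb E[\zeta y_t].$$

Averaging and summing over $t$ gives (7).

Let $b$ be the minimizer defining $v_t$, divided by $\sqrt{v_t}$, and let $f=b\cdot X$. Then

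$$|b|^2+\epsilon\|f\|_S^2+P(\omega_{t-1}f^2)=1,\qquad f^2\le B^2Q .\tag{9}$$

The earlier answers are known and $\mathbb E\zeta=0$. By exchangeability,

$$a_t=\mathbb E[\zeta\,b\cdot y]=\sqrt N\,\mathbb E[\zeta f(G_1)]+\mathbb E[\zeta\,b\cdot(\bar Z^{t}-\bar Z^{t-1})].$$

Multiplied by $\theta$, the last term is at most $\frac12\theta^2|b|^2+\frac12\mathbb E|\bar Z^t-\bar Z^{t-1}|^2$.

For the first term, apply (2) with $W=\theta\zeta f(G_1)/\sqrt N$. We have $\mathbb E_\otimes e^W=P(L_{t-1}e^{\theta^2f^2/2N})$, and $f^2/N\le C$. Therefore

$$\theta\sqrt N\,\mathbb E[\zeta f(G_1)]\le N\,I(G_1;y_t)+\tfrac12\theta^2P(L_{t-1}f^2)+\frac CNP(L_{t-1}f^4).$$

Split the last integral according to whether $f^2>\sqrt N$ and whether $L_{t-1}^*>\epsilon^{-2}$. By (9) and (1),

$$\frac1NP(L_{t-1}f^4)\le N^{-1/2}+C\epsilon+C\epsilon^{-2}P\big(f^21\{f^2>\sqrt N\}\big)\le C\epsilon+o(1),$$

uniformly in $t$ and in the past. Also, (9) gives $|b|^2+P(L_{t-1}f^2)\le1$. Average and sum over $t$. The chain rule and the orthogonality of martingale increments yield (8). ∎

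**Lemma A.4 (Telescoping).** $\ \mathbb E\sum_t\log v_t\le\mathbb E\log\det(I+M)+C\epsilon N+o(N)$.

*Proof.* Let $t_{k-1}<t\le t_k$. The definition of $\omega$ gives two pointwise inequalities:

$$\omega_{t-1}\le\omega_{t_k}+\min(\epsilon^{-2},|L_{t-1}-L_{t_k}|),$$

$$\omega_{t_k}\le\omega_Q+(L_{t_k}-L_Q)1\{L_{t_k}^*\le\epsilon^{-2}\}.$$

For $\|f\|_S\le1$, inequality (1) and the choice of $u_0$ give

$$P\big(f^2\min(\epsilon^{-2},|L_{t-1}-L_{t_k}|)\big)\le u_0\|L_{t-1}-L_{t_k}\|_2+\epsilon^2=:\epsilon\delta_t .$$

The first pointwise inequality therefore yields $A_{t-1}\preceq A_{t_k}+\delta_t\epsilon\Gamma\preceq(1+\delta_t)A_{t_k}$.

Martingale increments are orthogonal, so Lemma A.1 gives

$$\sum_k\ \sum_{t_{k-1}<t\le t_k}\mathbb E\|L_{t-1}-L_{t_k}\|_2^2\le C\lceil Q/k_0\rceil .$$

By Cauchy–Schwarz and the choice of $k_0$, we get $\mathbb E\sum_t\delta_t\le C\epsilon N$ for large $N$.

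Let $E_k$ be the positive part of the matrix

$$P\big((L_{t_k}-L_Q)1\{L_{t_k}^*\le\epsilon^{-2}\}\,\phi_{\le t_k}\phi_{\le t_k}^\top\big),$$

padded with zeros to size $Q\times Q$. Let $E=\sum_kE_k$. Lemma A.2 with $n=N$ gives $\mathbb E\operatorname{tr}E=o(N)$.

If $b$ is supported on the first $t$ coordinates, so is $D^\top b$. The second pointwise inequality then gives

$$b^\top A_{t-1}b\le(1+\delta_t)\,b^\top(A_Q+DED^\top)b .$$

For one fixed positive definite matrix, the minima in the definition of $v_t$ are its successive Schur complements, and their product is its determinant. Since $A_Q=D\big(I+P(\omega_Q\phi\phi^\top)\big)D^\top$, we obtain

$$\begin{aligned}\sum_t\log v_t&\le\sum_t\delta_t+\log\det(I+\epsilon\Gamma)+\log\det\big(I+P(\omega_Q\phi\phi^\top)+E\big)\\&\le\sum_t\delta_t+\epsilon B^2Q+\log\det(I+M)+B^2Q\,P(\omega_Q-L_Q)+\operatorname{tr}E .\end{aligned}$$

Take expectations. ∎

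**Lemma A.5 (Dependence).**

$$I_{\rm tot}-\mathcal J+\frac Q2\ge\frac12\mathbb E\log\det(I+M)-C\sqrt\epsilon\,N-o(N).$$

*Proof.* Put $i_n=I(G_1;G_2\mid\mathcal G_n)$. Independence of the examples, the chain rule and exchangeability give

$$I_{\rm tot}-N\,I(G_1;\mathcal F_Q)=\sum_mI(G_m;G_{>m}\mid\mathcal F_Q)=\sum_{n=2}^N(n-1)i_n .$$

Diagonalize $M$, with eigenvalues $\lambda_j$ and orthonormal eigenvectors $u_j$, and put $f_j=u_j\cdot\phi$. Define

$$V_{j,n}=\mathbb E\Big[\operatorname{Var}\Big(\sum_if_j(G_i)\,\Big|\,\mathcal G_n\Big)\,\Big|\,\mathcal F_Q\Big].$$

We have $N^{-1/2}\sum_i\phi(G_i)=D^{-1}(y-Z)$, so $\sum_jV_{j,N}/N\le\operatorname{tr}\operatorname{Cov}(Z\mid\mathcal F_Q)$. The expectation of this trace is $Q-\mathbb E|\bar Z^Q|^2$. Hence

$$I_{\rm tot}-\mathcal J+\frac Q2\ge\sum_n(n-1)i_n+\frac1{2N}\mathbb E\sum_jV_{j,N}.\tag{10}$$

Since $\sum_j\lambda_j\le B^2Q$ and $\log(1+\lambda)\le\min(\lambda,\sqrt\lambda)$, the eigenvalues outside $[\epsilon,1/\epsilon]$ contribute at most $C\sqrt\epsilon N$ to $\log\det(I+M)$. From now on, $j$ ranges over the remaining indices. Put

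$$\alpha_j=\min\big\{(N\lambda_j/V_{j,N}-1)_+,\ 6/\epsilon\big\},$$

with $\alpha_j=6/\epsilon$ if $V_{j,N}=0$.

*Step 1: a variance recursion.* Condition on $\mathcal F_Q$ and drop the index $j$. Let $\Delta$ be the change in the conditional mean of $\sum_if(G_i)$ from $\mathcal G_n$ to $\mathcal G_{n-1}$. Then $\mathbb E\Delta^2=V_n-V_{n-1}$, and exchangeability gives $\mathbb E[\Delta f(G_n)]=V_n/n$. By Cauchy–Schwarz,

$$V_n^2/n^2\le\lambda(V_n-V_{n-1}).$$

Whenever $V_{n-1}>0$, this gives

$$\frac\lambda{V_{n-1}}-\frac\lambda{V_n}\ge\frac1{n^2}\ge\frac1n-\frac1{n+1}.$$

If $\alpha>0$, then $\lambda/V_N\ge(1+\alpha)/N$. Summing the recursion gives $\lambda/V_n\ge\alpha/N+1/(n+1)$. With $s=n/N$, we conclude that

$$V_{j,n}\le\frac{(n+1)\lambda_j}{1+\alpha_js}\qquad\text{whenever }\alpha_j>0.\tag{11}$$

This bound is trivial if $V_{j,n}=0$.

*Step 2: a test function.* Fix $n\ge\sqrt N$. All estimates below are uniform in $n$. Put

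$$\gamma_j=\frac{\alpha_j}{1+\alpha_js},\qquad T=\operatorname{diag}(\gamma_j),\qquad w=\big(\sqrt{\gamma_j/\lambda_j}\,f_j\big)_j .$$

The vector $w$ is the image of $\phi$ under an $\mathcal F_Q$-measurable matrix of norm at most $C_\epsilon$, and $P(L_Qww^\top)=T$.

Let $P_n=L^{(n)}P$, $\mu=P_n(w)$, $\bar w=w-\mu$ and $S=P_n(\bar w\bar w^\top)$. Using the matrix absolute value, define

$$\mathcal E=|P_n(ww^\top)-T|+\mu\mu^\top+P_n\big(\bar w\bar w^\top1\{L^{(n)}>\sqrt{\log N}\}\big).$$

Each of the three terms has expected trace $o(N)$:

- For the first, this follows from Lemma A.2 with $t_k=Q$.
- For the second, (4) gives $|\mu|\le C_\epsilon\|L^{(n)}\|_2$, and Lemma A.1 applies.
- For the third, use $|\bar w|^2\le C_\epsilon N$ and $P_n(L^{(n)}>a)\le P((L^{(n)})^2)/a$.

Choose positive numbers $r_N\to0$ with $\mathbb E\operatorname{tr}\mathcal E\le r_N^2N$. Let $\Pi$ be the spectral projection of $\mathcal E$ onto $[0,r_N]$. Its expected corank is at most $r_NN$. Since $\pm(S-T)\preceq\mathcal E$, we also have $\|\Pi(S-T)\Pi\|\le r_N$. Therefore

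$$\mathbb E\operatorname{tr}(\Pi S)\ge\mathbb E\sum_j\gamma_j-o(N),\qquad\|\Pi S\Pi\|_F^2\le\sum_j\gamma_j^2+o(N).\tag{12}$$

The test function is $W(g,g')=-\bar w(g)^\top\Pi\,\bar w(g')/N$. It is $\mathcal G_n$-measurable, and $|W|\le C_\epsilon$.

*Step 3: the joint law.* By exchangeability,

$$\operatorname{Cov}\Big(\sum_{i\le n}w(G_i)\,\Big|\,\mathcal G_n\Big)=nS+n(n-1)\operatorname{Cov}\big(w(G_1),w(G_2)\mid\mathcal G_n\big).$$

Multiply by $\Pi$ and take traces. The left side is at most the full trace, whose expectation is $\mathbb E\sum_j\gamma_jV_{j,n}/\lambda_j$. Use (11), (12) and the identity $1-(1+\alpha_js)^{-1}=s\gamma_j$. This gives

$$N(n-1)\,\mathbb EW(G_1,G_2)\ge s\,\mathbb E\sum_j\gamma_j^2-o(N).\tag{13}$$

*Step 4: the product law.* Under $P_n\otimes P_n$, the function $W$ has mean zero and second moment $\|\Pi S\Pi\|_F^2/N^2\le C_\epsilon/N$.

For fixed $g'$, we have $\sqrt NW(\cdot,g')=b\cdot\bar w$, where $b$ lies in the range of $\Pi$ and $|b|\le C_\epsilon$. Thus $b^\top\mathcal Eb\le C_\epsilon r_N$. In particular $b\cdot\mu$ is bounded, so $\|b\cdot\bar w\|_S\le C_\epsilon$ by (4). Split according to whether $L^{(n)}>\sqrt{\log N}$, and use (1):

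$$P_n\big((b\cdot\bar w)^2\,1\{(b\cdot\bar w)^2>\sqrt N\}\big)\le C_\epsilon r_N+\frac{C_\epsilon\sqrt{\log N}}{\log N}=o(1).$$

Splitting at $|W|=N^{-1/4}$ now gives $\mathbb E_\otimes|W|^3=o(1/N)$. Together with (12),

$$\mathbb E_\otimes(e^W-1)\le\frac1{2N^2}\sum_j\gamma_j^2+o(1/N).\tag{14}$$

*Step 5: summation.* Apply (2) conditionally on $\mathcal G_n$, and insert (13) and (14):

$$(n-1)i_n\ge\frac s{2N}\,\mathbb E\sum_j\gamma_j^2-o(1).$$

Sum over $n\ge\sqrt N$. The $\alpha_j$ are bounded, so the Riemann sums converge uniformly to

$$\int_0^1\frac{\alpha_j^2s}{(1+\alpha_js)^2}\,ds=\log(1+\alpha_j)-\frac{\alpha_j}{1+\alpha_j}.$$

The right side of (10) is therefore at least

$$\frac12\,\mathbb E\sum_j\Big[\log(1+\alpha_j)-\frac{\alpha_j}{1+\alpha_j}+\frac{V_{j,N}}N\Big]-o(N).$$

It remains to check that each bracket is at least $\log(1+\lambda_j)$. If $\alpha_j=6/\epsilon$, this holds because $1+\alpha_j\ge3(1+\lambda_j)$. Otherwise $V_{j,N}/N\ge\lambda_j/(1+\alpha_j)$, and the bracket is at least

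$$\log(1+\alpha_j)+\frac{1+\lambda_j}{1+\alpha_j}-1\ge\log(1+\lambda_j).\qquad∎$$

**Proof of Theorem 3.1.** Combine (7) with Lemmas A.4 and A.5. The determinants cancel, leaving

$$\mathcal J\le\frac Q2+\sum_t\mathbb E\log a_t+C\sqrt\epsilon N+o(N).$$

Fix $\theta\in(1,2]$. Use $\log a\le\log\theta+a/\theta-1$ and then (8). This gives

$$(1-\theta^{-2})\,\mathcal J\le Q\log\theta+C\sqrt\epsilon N+o(N).$$

Since $N\,I(G_1;\mathcal F_Q)\le\mathcal J$, the original tuner satisfies

$$\limsup_NI(G_1;\mathcal T)\le\frac{c\log\theta+C\sqrt\epsilon}{1-\theta^{-2}} .$$

Let $\epsilon\to0$ and then $\theta\downarrow1$. The right side tends to $c/2$. ∎

### A.2 Proof of Theorem 3.3

For step $k$ of Algorithm 1, define

$$b_k=q_k-q_{k-1},\qquad r_k^2=\xi(q_{k-1}+\rho^2)-\xi(q_{k-1}),\qquad\alpha_k=\xi'(q_{k-1})\,\rho\sqrt{b_k}/r_k .$$

We take $\rho^2\le1-q_{K-1}$, so that every query lies in the ball. The steps are orthogonal, so $|x_k|^2=q_k$ and $|x_K|=1$.

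**Lemma A.6 (Evolution of the Margins).** *Fix the parameters of Algorithm 1, with $n_k/N\to c_k>0$. Then $(h_1(x_k),h_2(x_k))$ converges in law to two independent copies of $Y_k$, where*

$$Y_0=m+\sqrt\delta\,\eta_0,\qquad Y_k=Y_{k-1}+u_k(Y_{k-1})+\sqrt{\tau_k-\tau_{k-1}}\;\eta_k .$$

*Here $m\sim\mu_0$, the $\eta_k$ are independent standard normals, and*

$$u_k(z)=-\frac{\alpha_k\sqrt{c_k}}{S_k}\,\mathbb E[\eta\,\psi_k(z+r_k\eta)],\qquad S_k^2=\sigma^2+\mathbb E\operatorname{Var}\big(\psi_k(Y_{k-1}+r_k\eta)\mid Y_{k-1}\big).$$

*Proof.* The case $k=0$ is immediate. For the induction step, drop the index $k$ and put $x=x_{k-1}$, $q=q_{k-1}$ and $z_i=h_i(x)$. By exchangeability and the induction hypothesis, the empirical law of the $z_i$ converges in probability to the law of $Y_{k-1}$.

Condition on the $m_i$, on the earlier noise, and on the fields restricted to the coordinates already used. For $u$ in the span of the new coordinates, put $\tilde H_i(u)=H_i(x+u)-H_i(x)$. These are independent centered Gaussian fields with covariance $\xi_q(\langle u,u'\rangle)$, where $\xi_q(t)=\xi(q+t)-\xi(q)$. In particular, the variables $\eta_{ij}=\tilde H_i(\rho e_j)/r$ are independent standard normals.

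Up to a term that does not depend on $j$, the rescaled answer $\sqrt Ny_j$ equals

$$D_j=N^{-1/2}\sum_i\big[\psi(z_i+r\eta_{ij})-\mathbb E\psi(z_i+r\eta)\big]+\sigma Z_j .$$

The $D_j$ are conditionally i.i.d. and centered, with bounded fourth moments. Their variance tends to $S^2$ in probability. Let $v=g_k/|g_k|$. Then $n^{-1}\sum_j(D_j-\bar D)^2\to S^2$ and $\sum_jv_j^4\to0$ in probability.

For $i\in\{1,2\}$, split $n^{-1/2}\sum_j(D_j-\bar D)\eta_{ij}$ according to the terms of $D_j$.

- Example $i$ contributes $\sqrt{c_k}\,\mathbb E[\eta\psi(z_i+r\eta)]+o_P(1)$, by the law of large numbers.
- The other example in $\{1,2\}$ and the mean $\bar D$ contribute $o_P(1)$.
- The remaining terms of $D_j$ are independent of the rows $(\eta_{1j})_j$ and $(\eta_{2j})_j$. Given those terms, their contributions for $i=1,2$ are independent centered Gaussians with variance $S^2+o_P(1)$.

Hence, jointly for $i=1,2$, the sum $\sum_jv_j\eta_{ij}$ is asymptotically $\sqrt{c_k}\,\mathbb E[\eta\psi(z_i+r\eta)]/S$ plus an independent standard normal.

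Now condition also on all the $\eta_{ij}$ and $Z_j$. The increments $\tilde H_i(-\sqrt b\,v)$ are independent Gaussians with means $\sum_jp_j\eta_{ij}$ and variance $\xi_q(b)-|p|^2$, where $p_j=\xi_q(-\rho\sqrt b\,v_j)/r$.

Taylor expansion gives $p=-\alpha v+R$ with $|R|^2=O(\sum_jv_j^4)$. By exchangeability,

$$\mathbb E\Big(\sum_jR_j\eta_{1j}\Big)^2\le\frac1N\,\mathbb E\big[\|(\eta_{ij})\|^2\,|R|^2\big]\to0 .$$

The limit holds because $|R|$ is bounded and tends to zero in probability, while the operator norm of the Gaussian matrix has fourth moment $O(N^2)$.

The drift is therefore $u_k(z_i)$. The total variance is $\alpha^2+(\xi_q(b)-\alpha^2)=\tau_k-\tau_{k-1}$. ∎

**Proof of Theorem 3.3, part 1.** Let $\nu_N$ be the law of $(m_1,H_1(\hat x))$. Its first marginal is $\mu_0$, and the expected training loss is $\int\ell(m+z)\,d\nu_N$.

If $G_1$ and $\mathcal T$ were independent, this pair would have law $\mu_0\otimes\mathcal N(0,1)$, because $|\hat x|=1$. Data processing and Theorem 3.1 give

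$$\mathrm{KL}\big(\nu_N\,\|\,\mu_0\otimes\mathcal N(0,1)\big)\le c/2+\varepsilon_N .\tag{15}$$

The expected loss is thus at least $\mathcal L(c+2\varepsilon_N)$. The function $\mathcal L$ is convex, and it is finite because $\ell$ has at most linear growth. It is therefore continuous on $(0,\infty)$. ∎

**Proof of Theorem 3.3, part 2.** Fix $\epsilon>0$.

*Smoothing the loss.* By dominated convergence, there is a nonzero $\tilde\ell\in C_c^\infty$ with $\mathbb E\exp(|\ell-\tilde\ell|(m+\eta)/\epsilon)\le2$. Let $\nu$ be any law with relative entropy at most $c/2+1$ from $\mu_0\otimes\mathcal N(0,1)$. The Donsker–Varadhan inequality gives

$$\int|\ell-\tilde\ell|(m+z)\,d\nu\le\epsilon(c/2+2).$$

This covers every law feasible for $\mathcal L(c)$. By (15), it also covers the output of any tuner for large $N$. Up to an error $O(\epsilon)$, we may therefore assume $\ell=\tilde\ell$.

*The target law.* Let $\nu_\beta$ have first marginal $\mu_0$, and let its conditional density given $m$ be proportional to $e^{-\beta\ell(m+z)}$ with respect to $\mathcal N(0,1)$. Its relative entropy $\mathcal K(\beta)$ is continuous in $\beta$, and $\mathcal K(0)=0$. The Gibbs variational principle, applied for each $m$, gives

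$$\int\ell(m+z)\,d\nu_\beta\le\mathcal L(c)+\frac{c/2-\mathcal K(\beta)}\beta .$$

Choose $\beta>0$ such that $\mathcal K(\beta)<c/2$ and the last term is at most $\epsilon$. If $\mathcal K$ reaches $c/2$, take $\beta$ just below the first point where it does. Otherwise take $\beta$ large.

*The diffusion.* The function $U$ is bounded and has bounded derivatives. Consider Föllmer's process

$$d\mathsf Y_\tau=\partial_zU(\tau,\mathsf Y_\tau)\,d\tau+d\mathsf B_\tau,\qquad\mathsf Y_0=m .$$

By Itô's formula and Girsanov's theorem, its law has density $\exp\big(U(1,\mathsf Y_1)-U(0,m)\big)$ with respect to Brownian motion started at $m$. Hence

$$(m,\mathsf Y_1-m)\sim\nu_\beta,\qquad\mathbb E\int_0^1\partial_zU(\tau,\mathsf Y_\tau)^2\,d\tau=2\mathcal K(\beta)<c .$$

*The query counts.* Let $\Delta=(1-\delta)/K$. Let $\bar Y_k$ be the Euler scheme for this diffusion at the times $\tau_k$, started from $m+\sqrt\delta\,\eta_0$. Set

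$$c_k=\frac{\Delta^2\,\mathbb E\,\partial_zU(\tau_{k-1},\bar Y_{k-1})^2}{\xi'(q_{k-1})\,b_k},\qquad n_k=\lfloor c_kN\rfloor .$$

Each $c_k$ is positive, because $U(\tau_{k-1},\cdot)$ is nonconstant and $\bar Y_{k-1}$ has a positive density.

For fixed $\delta$, the ratio $\xi'(q_{k-1})b_k/\Delta$ tends to one uniformly in $k$ as $K\to\infty$. The drift is bounded and Lipschitz. Letting $K\to\infty$ and then $\delta\to0$, we find that $\bar Y_K\to\mathsf Y_1$ in law and $\sum_kc_k\to2\mathcal K(\beta)$. Fix $\delta$ and $K$ so that

$$\sum_kc_k<c,\qquad\mathbb E\ell(\bar Y_K)\le\mathcal L(c)+2\epsilon .$$

The algorithm then uses at most $cN$ queries and at most $cN+1$ coordinates.

*Passing to the limit.* In Lemma A.6, let $\sigma\to0$ and then $\rho\to0$. We have $\alpha_k^2\to\xi'(q_{k-1})b_k$. Uniformly in $z$,

$$\frac{\mathbb E[\eta\,\psi_k(z+r_k\eta)]}{r_k}\to\psi_k'(z),\qquad\frac{\operatorname{Var}\psi_k(z+r_k\eta)}{r_k^2}\to\psi_k'(z)^2 .$$

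By induction on $k$ and the choice of $c_k$, it follows that $u_k\to\Delta\,\partial_zU(\tau_{k-1},\cdot)$ uniformly and $Y_k\to\bar Y_k$ in law. So for some fixed small $\rho$ and all sufficiently small $\sigma$, Algorithm 1 satisfies

$$\limsup_N\mathbb E\,\frac1N\sum_i\ell(h_i(x_K))=\mathbb E\ell(Y_K)\le\mathcal L(c)+3\epsilon .$$

Since $\epsilon$ was arbitrary, this and part 1 prove the theorem. ∎
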